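\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Tracking Smooth References at Full Joint Capacity: The Exact Local Rate for Analytic Strict-Feedback Systems with a Strongly Convex Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multi-input strict-feedback systems whose reference may consume all of a shared actuator capacity, leaving no reserve for feedback. The plant is real analytic and the capacity function is real analytic and strongly convex. The references form a closed, shift-invariant family with all derivatives bounded, and the individual actuator bounds are slack along them. We prove that uniform local exponential tracking is possible if and only if one number, the least growth rate $\lambda^\star$ of Pontryagin costates along the references, is positive. No controller exceeds this rate, even if it knows the entire future of the reference. Every smaller positive rate is attained by a causal controller that reads finitely many current derivatives of the reference, keeps a smooth input strictly admissible, and has finite gain from small disturbances. The proof rests on a rigidity property: if the tangential directions of the constraint give instantaneous controllability at no time in an interval, then the reference is analytic there, and hence predictable. Flat faces destroy the conclusion. For every bounded open convex input set with a segment in its boundary, we construct a polynomial two-output plant and smooth feasible references for which preview gives every local rate, while no causal controller gives any. For chains of integrators, under the assumptions of the positive result, tracking is global and every rate is attained.
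\end{abstract}

\section{Introduction}
Actuators that draw on one power supply are limited by what they demand together. A demanding maneuver takes this total to its limit, either at isolated instants or for the whole mission. The input that generates the reference then lies on the boundary of the admissible set. Feedback can redistribute effort along that boundary or release some of it, but it cannot ask for more. Whether these two actions suffice for tracking decides whether part of the installed capacity must always be held back.

Designs for saturating actuators usually do hold part of it back. The nested saturation law of \cite{teel} tracks references of an integrator chain whose highest derivative stays a fixed distance below the input bound. The semiglobal output regulation result of \cite{lss} likewise asks the steady-state input to keep a positive margin. In robotics, online time scaling \cite{dahl} creates the missing reserve by slowing the motion down, which preserves the path but gives up its timing.

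A second line of work allows the nominal input to lie on the boundary. Brammer \cite{brammer} characterized local null controllability of linear time-invariant systems in this situation. Schmitendorf and Barmish \cite{sb} gave adjoint criteria for time-varying systems with constrained inputs, and Smirnov \cite{smirnov} studied the stabilization of equilibria through a constrained first approximation. These are the closest antecedents of our rate formula. In them, the target is an equilibrium or the time dependence is known in advance. A reference generated online raises a further difficulty. A one-sided correction cannot be undone at once, so its correct timing may depend on what the reference does later.

The admissibility-preserving approach \cite{apir} builds the constraint into the dynamics of the input. Kumar, Gopikannan, Kumar and Sinha \cite{source} extended it to joint capacity constraints. Their anisotropic joint-admissibility-preserving input realization (AJ-APIR) attenuates commands normal to the boundary and retains tangential ones. Their tracking theorem, however, assumes that the ideal input stays uniformly away from the joint boundary \cite[Assumption 4]{source}. It therefore leaves open what the retained tangential authority can achieve where the normal authority is exhausted.

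The present work answers this question for local exponential tracking. We allow several outputs. In the positive results, the plant and the strongly convex capacity function are real analytic, the references have bounded derivatives of every order, and only the joint constraint may be active along them. The contributions are the following.
\begin{itemize}
\item We identify a number $\lambda^\star$, defined by the costates of the maximum principle, that bounds the tracking rate of every controller, including those with unlimited preview (Theorem~\ref{thm:upper}).
\item We prove that on any time interval a reference either makes the anisotropic channel instantaneously controllable somewhere, or is real analytic (Lemma~\ref{lem:rigid}). Thus the future can be inferred whenever the controller needs to know it.
\item We use this alternative to attain every rate in $(0,\lambda^\star)$ without margin and without preview. The input is strictly admissible and is produced by a leak-free AJ-APIR under a bounded command (Theorem~\ref{thm:main}).
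\item We show that one segment in the boundary of the input set can make preview indispensable (Theorem~\ref{thm:flat}). For a box intersected with an envelope as above, with at least two inputs, preview is dispensable for all such plants and all such families of feasible references exactly when the envelope lies inside the box (Corollary~\ref{cor:dich}).
\end{itemize}
The adjoint and separation arguments in Theorem~\ref{thm:upper} and Lemma~\ref{lem:plan} follow the classical pattern of \cite{brammer,sb}. The steering formula in Lemma~\ref{lem:steer} is a form of the Silverman--Meadows criterion \cite{sm}, in the spirit of the algebraic solvability method of Gromov and Coron; see \cite{coron}. To our knowledge, the rigidity lemma, the resulting equality of the rates with and without preview, and its failure on flat faces are new.

We close with three examples: the plant simulated in \cite{source} at its largest sustainable set point, an unstable plant circling at full power, and chains of integrators, for which the margin of \cite{teel} is removed globally for smooth bounded references.

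\section{Problem Formulation and Extremal Costates}
Consider the strict-feedback system
\[
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}\quad(i<n),\qquad
\dot x_n=f_n(\bar x_n)+g_n(\bar x_n)u,\qquad y=x_1,
\]
with $x_i\in\R^p$, $\bar x_i=(x_1,\dots,x_i)$ and $u\in\R^m$. The case $p=1$ is the structure treated in \cite{source}.

\begin{assumption}\label{a:plant}
All $f_i$ and $g_i$ are real analytic, and every $g_i$ has rank $p$ everywhere.
\end{assumption}

The triangular change of state to $x=(y,\dot y,\dots,y^{(n-1)})\in\R^N$, $N=np$, is then an analytic diffeomorphism. We work in these coordinates, in which
\begin{equation}\label{eq:plant}
\dot x=F(x,u)\triangleq A_0x+E^\top\bigl(f(x)+g(x)u\bigr).
\end{equation}
Here $A_0$ is the block shift matrix, $E=[0\ \cdots\ 0\ I_p]$, and $f,g$ are analytic with $g$ of rank $p$.

\begin{definition}[Admissible inputs]
Let $\cB$ be an open box containing the origin, possibly $\R^m$. The \emph{joint admissible set} is $\cU\triangleq\cB\cap\{\varphi<0\}$, and the \emph{envelope} is $K\triangleq\{\varphi\le0\}$.
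\end{definition}

\begin{assumption}\label{a:phi}
The function $\varphi:\R^m\to\R$ is real analytic, $\nabla^2\varphi\succeq c_\varphi I$ for some $c_\varphi>0$, and $\varphi_0\triangleq-\varphi(0)>0$.
\end{assumption}

Positive definite quadratic power budgets are the main example. The envelope is compact, and convexity gives
\begin{equation}\label{eq:support}
\nabla\varphi(u)^\top u\ge\varphi_0+\varphi(u).
\end{equation}
In particular, $\nabla\varphi\ne0$ on $\partial K$.

\begin{assumption}\label{a:ref}
The references form a nonempty family $\cY$ of smooth functions $y_d:[-1,\infty)\to\R^p$. For each $j\ge0$ there is $M_j$ with $\|y_d^{(j)}(t)\|\le M_j$ for all $y_d\in\cY$ and all $t$. The family is closed under locally uniform limits and under the shifts $y_d\mapsto y_d(\cdot+s)$, $s\ge0$.
\end{assumption}

Control starts at $t=0$. By the Arzel\`a--Ascoli theorem, $\cY$ is compact for locally uniform convergence of all derivatives. The $M_j$ may grow arbitrarily fast, so the past of a reference does not in general determine its future.

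Put $x^*=(y_d,\dots,y_d^{(n-1)})$ and $e=x-x^*$. The \emph{ideal input} is
\[
u^*(t)\triangleq\arg\min\bigl\{\varphi(u): f(x^*(t))+g(x^*(t))u=y_d^{(n)}(t)\bigr\}.
\]
The Lagrange equations of this problem have an invertible Jacobian. Hence $u^*$ is an analytic function of $(x^*,y_d^{(n)})$. A reference is \emph{feasible} if some input with values in $\overline{\cU}$ generates it.

\begin{assumption}\label{a:feas}
For every $y_d\in\cY$ and $t\ge-1$, $\varphi(u^*(t))\le0$ and $u^*(t)\in\cB$.
\end{assumption}

The first condition is necessary for feasibility, and equality may hold in it at all times. The second says that the individual bounds are slack. By compactness, the values of $u^*$ lie in a fixed compact subset of $\cB$.

\begin{definition}[Rate and causality]\label{def:rate}
A \emph{strategy} assigns a measurable input with values in $\overline{\cU}$ to each $y_d\in\cY$ and each initial error with $\|e(0)\|\le\rho$, for some $\rho>0$. It \emph{has rate} $\lambda\ge0$ if there is $C$ such that all resulting solutions exist on $[0,\infty)$ and satisfy
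\[
\|e(t)\|\le C\ee^{-\lambda t}\|e(0)\|.
\]
It is \emph{causal} if, for each $e(0)$, references that agree on $[-1,t]$ receive the same input on $[0,t]$. A general strategy has unlimited preview.
\end{definition}

Along a reference, let $A(t)=\partial_xF(x^*,u^*)$ and $B(t)=E^\top g(x^*)$. Let $L$ bound $\|A(t)\|$ over all references and times. A \emph{costate} is a nonzero solution of $\dot\psi=-A^\top\psi$. We write $q=E\psi$, so that $B^\top\psi=g(x^*)^\top q$.

\begin{definition}[Extremal rate]
A costate is \emph{extremal} on an interval if, at every time in that interval, there is $\mu$ with
\begin{equation}\label{eq:ext}
B^\top\psi=\mu\nabla\varphi(u^*),\qquad\mu\ge0,\qquad\mu\,\varphi(u^*)=0 .
\end{equation}
Let $\kappa(T)$ be the supremum of $\|\psi(0)\|/\|\psi(T)\|$ over all references in $\cY$ and all their costates that are extremal on $[0,T]$. Set $\kappa(T)=0$ if there are none. The \emph{extremal rate} is
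\begin{equation}\label{eq:star}
\lambda^\star\triangleq\lim_{T\to\infty}-\frac1T\log\kappa(T)\in[-L,+\infty].
\end{equation}
\end{definition}

The limit exists by Fekete's lemma, since $\kappa(T+T')\le\kappa(T)\kappa(T')$ and $\kappa(T)\le\ee^{LT}$. Condition \eqref{eq:ext} says that $u^*$ maximizes $\psi^\top Bu$ over $K$, which is Pontryagin's condition. Since $g^\top$ is injective and $\nabla\varphi\neq0$ on $\partial K$, it implies
\begin{equation}\label{eq:qmu}
c_1\mu\le\|q\|\le c_2\mu
\end{equation}
with constants $c_1,c_2>0$ that do not depend on the reference.

Up to constant gains, the AJ-APIR of \cite{source} is
\begin{equation}\label{eq:apir}
\dot u=G(u)u_c-p_2u,\qquad
G(u)=S_{\rm box}(u)\bigl[(-\varphi(u))^{\gamma_\perp}\nu\nu^\top+I-\nu\nu^\top\bigr].
\end{equation}
Here $u_c$ is the command, $S_{\rm box}$ is positive and continuous on $\cB$, and $\nu=\nabla\varphi/\|\nabla\varphi\|$. At the critical point of $\varphi$ we take any fixed unit vector for $\nu$. We shall use $p_2=0$ and $\gamma_\perp=1/2$, for reasons given in Remark~\ref{rem:forced}.

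\begin{problem}[Tracking without margin]
Determine the supremum of the positive rates of all strategies. Then approach it with a causal controller that keeps $u(t)\in\cU$ and drives \eqref{eq:apir} with a bounded command.
\end{problem}

\section{Control Design at Full Capacity}
We begin with the limit that no design can pass.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:plant}--\ref{a:feas}, if a strategy has rate $\lambda$, then $\lambda\le\lambda^\star$.
\end{theorem}

\begin{proof}
Let $\psi$ be extremal on $[0,T]$, and put $\Delta=u-u^*$. While $\|e\|\le1$,
\[
\frac{d}{dt}\psi^\top e=\mu\nabla\varphi(u^*)^\top\Delta+q^\top\bigl(g(x)-g(x^*)\bigr)\Delta+O(\|\psi\|\|e\|^2).
\]
Since $\varphi(u)\le0$ and $\mu\varphi(u^*)=0$, strong convexity bounds the first term by $-\frac12c_\varphi\mu\|\Delta\|^2$. By \eqref{eq:qmu}, the second term is $O(\mu\|e\|\|\Delta\|)$. Completing the square and using $c_1\mu\le\|\psi\|$ gives
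\[
\frac{d}{dt}\psi^\top e\le C'\|\psi\|\|e\|^2 .
\]
Apply the strategy to $e(0)=-s\psi(0)/\|\psi(0)\|$, with $s>0$ small. Then
\[
-C\ee^{-\lambda T}s\|\psi(T)\|\le\psi(T)^\top e(T)\le-s\|\psi(0)\|+O(s^2).
\]
Dividing by $s$ and letting $s\to0$ shows that $\kappa(T)\le C\ee^{-\lambda T}$ for every $T$. The claim follows from \eqref{eq:star}.
\end{proof}

The design uses an analytic counterpart of the anisotropic gain,
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\bigl(\|\nabla\varphi\|^2-\varphi\bigr)I-\nabla\varphi\nabla\varphi^\top,
\qquad\text{so that}\qquad\nabla\varphi^\top\Gamma=-\varphi\,\nabla\varphi^\top .
\end{equation}
It is always evaluated at $u^*(t)$. It is positive definite when $\varphi(u^*)<0$. When $\varphi(u^*)=0$, it equals $\|\nabla\varphi\|^2$ times the tangential projector. We perturb the ideal input by $\Gamma\zeta-\alpha u^*$, where $\zeta\in\R^m$ redistributes effort and $\alpha\ge0$ releases it. The linear model of the error is
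\begin{equation}\label{eq:lin}
\dot z=Az+B(\Gamma\zeta-\alpha u^*).
\end{equation}
We now proceed in five steps.

\medskip
\textit{Step 1: Planning for a known reference.}
A \emph{correction} on $[0,T]$ is a smooth pair $(\zeta,\alpha)$ with compact support in $(0,T)$ and $\alpha\ge0$.

\begin{lemma}\label{lem:plan}
Let $y_d\in\cY$, $\|z(0)\|=1$ and $\kappa'>\kappa(T)$. Then some correction gives $\|z(T)\|<\kappa'$.
\end{lemma}

\begin{proof}
The attainable values of $z(T)$ form a convex set. Suppose that its distance $\ell$ from the origin is positive. By separation, there is a costate with $\|\psi(T)\|=1$ such that every correction satisfies
\[
\psi(T)^\top z(T)=\psi(0)^\top z(0)+\int_0^T\psi^\top B(\Gamma\zeta-\alpha u^*)\,dt\le-\ell .
\]
Corrections can be scaled, so $\Gamma B^\top\psi=0$ and $\psi^\top Bu^*\ge0$ on $[0,T]$. The first relation gives $B^\top\psi=\mu\nabla\varphi(u^*)$ with $\mu\varphi(u^*)=0$. The second, together with \eqref{eq:support}, gives $\mu\ge0$. Thus $\psi$ is extremal. The zero correction now yields $\ell\le\|\psi(0)\|\le\kappa(T)$.
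\end{proof}

\textit{Step 2: Steering without preview.}
Define
\[
B_0=B\Gamma,\qquad B_{j+1}=\dot B_j-AB_j,\qquad W_k=\sum_{j=0}^kB_jB_j^\top,\qquad\sigma_k=\lambda_{\min}(W_k).
\]
The number $\sigma_k(t)$ is a continuous function of $y_d(t),\dots,y_d^{(n+k)}(t)$. It is nondecreasing in $k$. For fixed $k$, it is Lipschitz in $t$, uniformly over $\cY$. Every costate satisfies
\begin{equation}\label{eq:Bj}
\frac{d^j}{dt^j}\bigl(\Gamma B^\top\psi\bigr)=B_j^\top\psi .
\end{equation}

\begin{lemma}\label{lem:steer}
Suppose that $\sigma_k>0$ on $[s,s+\tau]$. Let $\beta$ be smooth, with compact support in $(0,\tau)$ and integral one. Let $\dot\xi=A\xi$ with $\xi(s)=z(s)$. Then $\alpha=0$ and
\begin{equation}\label{eq:steer}
\zeta(t)=-\sum_{j=0}^k(-1)^j\frac{d^j}{dt^j}\Bigl[\beta(t-s)B_j^\top W_k^{-1}\xi\Bigr]
\end{equation}
give $z(s+\tau)=0$. The value $\zeta(t)$ is linear in $\xi(t)$, with coefficients that depend only on $t-s$ and on $y_d(t),\dots,y_d^{(n+2k)}(t)$.
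\end{lemma}

\begin{proof}
For any costate, $\psi^\top\xi$ is constant. Integration by parts and \eqref{eq:Bj} give
\[
\psi^\top z\Big|_s^{s+\tau}=-\sum_{j=0}^k\int_s^{s+\tau}\beta(t-s)\,\psi^\top B_jB_j^\top W_k^{-1}\xi\,dt=-\psi(s)^\top z(s).
\]
Hence $z(s+\tau)=0$. The last assertion follows by expanding \eqref{eq:steer} with $\dot\xi=A\xi$.
\end{proof}

\textit{Step 3: Predicting the remaining references.}
Call a reference \emph{degenerate at $t$} if $\sigma_k(t)=0$ for every $k$. The kernels of the matrices $W_k(t)$ are nested. By \eqref{eq:Bj}, degeneracy therefore means that $\Gamma B^\top\psi$ is \emph{flat} at $t$ for some costate, that is, it vanishes there with all its derivatives. The costate may vary with $t$, and $q$ may vanish at $t$. The next lemma has to allow for both.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $y_d\in\cY$ is degenerate at every point of $[0,T]$, then its restriction to $[0,T]$ is real analytic, including at the endpoints. In particular, two such references with the same derivatives of all orders at $0$ agree on $[0,T]$.
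\end{lemma}

\begin{proof}
All neighborhoods are relative to $[0,T]$. We first prove two local statements at each $t_0\in[0,T]$:
\begin{enumerate}[label=(\alph*)]
\item The Taylor series of $y_d$ at $t_0$ has positive radius of convergence.
\item If $\Gamma B^\top\psi\equiv0$ on an interval with endpoint $t_0$, for some costate, then $y_d$ equals this series on the part of that interval near $t_0$.
\end{enumerate}

\textit{Dividing out the zero of the costate.}
Translate time so that $t_0=0$. Take a costate for which $\Gamma B^\top\psi$ is flat at $0$; in case (b), take the given one. Put $D(x,u)=[\partial_x(f+gu)]^\top$. The adjoint equation reads $\dot\psi=-A_0^\top\psi-D(x^*,u^*)q$, so
\begin{equation}\label{eq:volterra}
q(t)=\pi(t)-\int_0^tE\ee^{-A_0^\top(t-s)}D(x^*(s),u^*(s))\,q(s)\,ds,\qquad
\pi(t)=\sum_{j=0}^{n-1}\frac{(-t)^j}{j!}\psi_{n-j}(0),
\end{equation}
where $\psi_1,\dots,\psi_n\in\R^p$ are the blocks of $\psi$. The polynomial $\pi$ is nonzero. Let $r$ be its order of vanishing at $0$. Gronwall's inequality gives $q=O(|t|^r)$, and then $q-\pi=O(|t|^{r+1})$. Thus $q=t^r\tilde q$, with $\tilde q$ smooth and $\tilde q(0)\ne0$.

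Let $w=g(x^*)^\top\tilde q$. Then $w(0)\ne0$ and $\Gamma w$ is flat at $0$. So $\Gamma$ is singular at $t_0$, which means that $\varphi(u^*(t_0))=0$. Since $t_0$ is arbitrary, $u^*$ lies on $\partial K$ throughout the interval.

Write $w=\tilde\mu\nabla\varphi(u^*)+w_\parallel$, with $w_\parallel$ orthogonal to $\nabla\varphi(u^*)$. Since $\Gamma w=\|\nabla\varphi\|^2w_\parallel$, the function $w_\parallel$ is flat at $0$, and $\tilde\mu(0)\ne0$. Replacing $\psi$ by $-\psi$ if needed, we have $\tilde\mu>0$ near $0$.

\textit{An analytic fixed-point equation.}
For $\omega\ne0$, let $U(\omega)$ be the maximizer of $\omega^\top u$ over $K$. It is determined by $\mu\nabla\varphi(u)=\omega$, $\varphi(u)=0$ and $\mu>0$. The Jacobian of these equations in $(u,\mu)$ is invertible by Assumption~\ref{a:phi}, so $U$ is analytic. Near $0$ we therefore have
\[
u^*=U(w-w_\parallel)=U\bigl(g(x^*)^\top\tilde q\bigr)+O(\|w_\parallel\|).
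\]
Insert this into $\dot x^*=F(x^*,u^*)$ and into \eqref{eq:volterra} divided by $t^r$. The pair $v=(x^*,\tilde q)$ then satisfies
\begin{equation}\label{eq:fixed}
v(t)=\bigl(x^*(0),\,t^{-r}\pi(t)\bigr)+t\int_0^1H\bigl(t,\theta,v(\theta t)\bigr)\,d\theta+\mathcal R(t),
\end{equation}
where, with $U=U(g(x)^\top\tilde q)$,
\[
H(t,\theta,x,\tilde q)=\Bigl(F(x,U),\;-\theta^rE\ee^{-A_0^\top t(1-\theta)}D(x,U)\tilde q\Bigr),\qquad
\|\mathcal R(t)\|\le C\max_{0\le\theta\le1}\|w_\parallel(\theta t)\| .
\]
The map $H$ is polynomial in $\theta$ and extends holomorphically to a neighborhood of $(t,v)=(0,v(0))$. Also, $t^{-r}\pi(t)$ is a polynomial with value $\tilde q(0)$ at $0$.

Consider the holomorphic functions on a disc $|t|<h$ with values in a fixed small closed ball about $v(0)$. For small $h$, the right-hand side of \eqref{eq:fixed} without $\mathcal R$ maps this space into itself and contracts the supremum norm by a factor $1/2$. Let $\hat v$ be its fixed point. The same estimate on real segments gives, for small $t$,
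\[
\max_{0\le\theta\le1}\|(v-\hat v)(\theta t)\|\le2C\max_{0\le\theta\le1}\|w_\parallel(\theta t)\| .
\]
The right-hand side is $O(|t|^j)$ for every $j$, which proves (a). In case (b) it vanishes on the relevant side of $0$, which proves (b).

\textit{From convergent series to analyticity.}
We return to the original time variable and use a category argument modeled on that of Boas \cite{boas}. Let $\mathcal O$ be the open set of points near which $y_d$ equals its Taylor series. Suppose that $Z=[0,T]\setminus\mathcal O$ is nonempty.

On a component $J$ of $\mathcal O$, the functions $u^*,A,B,\Gamma$ and all costates are analytic. Degeneracy at one interior point then gives a costate with $\Gamma B^\top\psi\equiv0$ on $J$. Hence (b) applies at the endpoints of $J$.

By (a), the closed sets
\[
Z_l=\bigl\{t\in Z:\|y_d^{(j)}(t)\|\le l^{j+1}j!\ \text{ for all }j\ge0\bigr\},\qquad l=1,2,\dots,
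\]
cover $Z$. Baire's theorem provides $t_0\in Z$, $l$ and $0<h\le1/(2l)$ such that $Z\cap[t_0-h,t_0+h]\subset Z_l$.

Let $t\in\mathcal O$ with $|t-t_0|\le h$. Among the points of $Z$ between $t_0$ and $t$, let $s$ be the nearest to $t$. Then $s\in Z_l$, and $s$ is an endpoint of the component containing $t$. The Taylor series at $s$ has radius at least $1/l$. By (b) and the identity theorem, it represents $y_d$ from $s$ to $t$. Therefore
\[
\|y_d^{(j)}(t)\|\le l^{j+1}\sum_{i\ge0}\frac{(i+j)!}{i!}2^{-i}=(2l)^{j+1}j!\,.
\]
This bound also holds on $Z_l$, and so it holds on a whole neighborhood of $t_0$. Taylor's remainder formula gives $t_0\in\mathcal O$, a contradiction.
\end{proof}

\textit{Step 4: Reduction to finitely many plans.}
A \emph{plan} is a list of $2N$ corrections on $[0,T]$, one for each signed coordinate vector of $\R^N$. To apply it to a state $z(0)$, write $z(0)$ as the combination of signed coordinate vectors with weights $|z_i(0)|$, and combine the corrections with the same weights. This preserves $\alpha\ge0$.

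\begin{lemma}\label{lem:table}
Let $\kappa'>\kappa(T)$. There are an integer $k\ge1$, a finite set of plans, and a rule that selects one of them from $y_d(0),\dots,y_d^{(k)}(0)$, with the following property. If $y_d\in\cY$ and $\sigma_k\le1/k$ on $[0,T]$, then the selected plan gives $\|z(T)\|\le\sqrt N\kappa'\|z(0)\|$ for every $z(0)$.
\end{lemma}

\begin{proof}
The sets $\cD_l=\{y_d\in\cY:\sigma_l\le1/l\text{ on }[0,T]\}$ are compact and decreasing. Their intersection $\cD$ consists of the references that are degenerate throughout $[0,T]$.

Fix $\hat y\in\cD$. Lemma~\ref{lem:plan} gives a plan that, along $\hat y$, takes each signed coordinate vector into the open ball of radius $\kappa'$. The set $\mathcal V$ of references along which this plan does the same is open. Membership in $\mathcal V$ depends only on the restriction of the reference to $[0,T]$.

Let $\mathcal N_l$ be the open set of references whose derivatives of orders $0,\dots,l$ at time $0$ differ from those of $\hat y$ by less than $1/l$. We claim that $\cD_l\cap\mathcal N_l\subset\mathcal V$ for some $l=l(\hat y)$. Otherwise, compactness gives a reference in $\cD\setminus\mathcal V$ with the same derivatives as $\hat y$ at $0$. By Lemma~\ref{lem:rigid} it equals $\hat y$ on $[0,T]$, which is impossible.

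Finitely many of the sets $\mathcal N_{l(\hat y)}$ cover $\cD$. By compactness they cover $\cD_k$ for all large $k$; if $\cD$ is empty, then so is $\cD_k$. Choose such a $k$ that also exceeds the finitely many numbers $l(\hat y)$. Select the plan of the first of these sets that contains $y_d$, or the zero plan if there is none. If $y_d\in\cD_k$, then $y_d$ lies in the corresponding set $\mathcal V$. The estimate follows from $\sum_i|z_i(0)|\le\sqrt N\|z(0)\|$.
\end{proof}

\textit{Step 5: The controller.}
Fix $0<\lambda<\lambda^\star$. By \eqref{eq:star}, we can choose $T$ so that
\[
\kappa(T)<\kappa'\triangleq\frac{\vartheta}{2\ee^L\sqrt N},\qquad\vartheta\triangleq\ee^{-\lambda(T+1)}.
\]
Take $k$ and the plans from Lemma~\ref{lem:table}. Choose $\tau\in(0,1/2]$ so small that all plans vanish on $[0,\tau]$, and that $\sigma_k$ changes by at most $1/(2k)$ in time $2\tau$. Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\tau,\infty)$.

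The controller works in cycles $[t_j,t_{j+1}]$, where $t_j=j(T+1)$. In each cycle it integrates \eqref{eq:lin} along the actual reference, starting from $z(t_j)=e(t_j)$. It chooses $(\zeta,\alpha)$ as follows.
\begin{enumerate}
\item Select a plan from the derivatives of $y_d$ at $t_j$, and apply it to $z(t_j)$.
\item If $\sigma_k\ge1/k$ at some time in $[t_j,t_j+T]$, let $s$ be the first such time. From then on, multiply the planned correction by $\chi(t-s)$. On $[s+\tau,s+2\tau]$, apply the steering law of Lemma~\ref{lem:steer}.
\item Set $\zeta=0$ and $\alpha=0$ for the rest of the cycle.
\end{enumerate}
If the second rule is triggered, then $\sigma_k\ge1/(2k)$ on $[s,s+2\tau]$, and $z(t_{j+1})=0$. If it is not, Lemma~\ref{lem:table} applies, and $\|z\|$ grows by at most a factor $\ee^L$ in the last unit of time. In both cases,
\begin{equation}\label{eq:cycle}
\|z(t_{j+1})\|\le\tfrac12\vartheta\|e(t_j)\| .
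\end{equation}
The signals $\zeta$ and $\alpha$ are smooth. They vanish on $[t_j,t_j+\tau]$ and near $t_{j+1}$. Together with their first two derivatives they are $O(\|e(t_j)\|)$, uniformly over $\cY$.

A tangential displacement leaves a curved set at second order, so we add a small release of effort that scales with the error. Given $\eps_0>0$ with $\eps_0\ge\|e(0)\|$, put $\eps_{-1}=\eps_0$ and $\eps_j=\max\{\|e(t_j)\|,\vartheta\eps_{j-1}\}$ for $j\ge1$. For a parameter $\eta\in(0,1]$, the input on cycle $j$ is
\begin{equation}\label{eq:law}
u=u^*+\Gamma\zeta-(\alpha+b)u^*,\qquad
b(t)=\eta\bigl[\chi(t-t_j)\eps_{j-1}+(1-\chi(t-t_j))\eps_j\bigr].
\end{equation}
This law is causal. Both $u$ and $\dot u$ are computed from reference derivatives of order at most $n+2k+1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:plant}--\ref{a:feas} hold and let $0<\lambda<\lambda^\star$. For every sufficiently small $\eta>0$ there are $\rho,C>0$ with the following property. Let $y_d\in\cY$, $0<\eps_0\le\rho$ and $\|e(0)\|\le\eps_0$. Let $d$ be a measurable disturbance with $\bar d\triangleq\sup_t\|d(t)\|\le\rho$. Then the solution of $\dot x=F(x,u)+d$ under \eqref{eq:law} exists for all $t\ge0$, and:
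\begin{enumerate}[label=(\roman*)]
\item $u$ is smooth and $u(t)\in\cU$ for all $t\ge0$;
\item $\|e(t)\|+\|u(t)-u^*(t)\|\le C(\ee^{-\lambda t}\eps_0+\bar d)$;
\item $u$ solves \eqref{eq:apir} with $p_2=0$, $\gamma_\perp=1/2$, $u(0)=(1-\eta\eps_0)u^*(0)$, and a causal command with $\|u_c(t)\|\le C$.
\end{enumerate}
Consequently, under Assumptions \ref{a:plant}--\ref{a:feas}, a strategy with positive rate exists if and only if $\lambda^\star>0$. In that case the supremum of the rates is $\lambda^\star$, both for causal strategies and for strategies with unlimited preview.
\end{theorem}

\begin{proof}
Consider a cycle with $\eps_j,\bar d\le\rho_1$, where $\rho_1$ is small. The constants $C_1,C_2$ below do not depend on $\eta$, $\rho_1$, $j$ or the reference.

\textit{Error over one cycle.}
Since $\eps_{j-1}\le\eps_j/\vartheta$, we have $0<b\le\eta\eps_j/\vartheta$ and $u-u^*=O(\eps_j)$. By Gronwall's inequality, the solution exists on the cycle and $e=O(\eps_j+\bar d)$. Hence
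\[
\frac{d}{dt}(e-z)=A(e-z)-bBu^*+d+O\bigl((\eps_j+\bar d)^2\bigr),
\]
which gives $\|e-z\|\le C_1((\eta+\rho_1)\eps_j+\bar d)$. Take $\rho_1\le\eta\le\vartheta/(4C_1)$. Then \eqref{eq:cycle} yields
\begin{equation}\label{eq:rec}
\eps_{j+1}\le\vartheta\eps_j+C_1\bar d .
\end{equation}

\textit{Admissibility.}
Put $\delta=-\varphi(u^*)\ge0$ and $\varsigma=\alpha+b>0$. Taylor's formula, \eqref{eq:support} and \eqref{eq:Gamma} give
\[
\varphi(u)\le-\delta+\delta\nabla\varphi(u^*)^\top\zeta-\varsigma(\varphi_0-\delta)+O(\|\zeta\|^2+\varsigma^2).
\]
Both $\zeta$ and $\varsigma$ are $O(\eps_j)$. Wherever $\zeta\ne0$ we have $b=\eta\eps_j$, so $\|\zeta\|^2=O(\eps_j\varsigma/\eta)$. It follows that
\[
\varphi(u)\le-\delta(1-C_2\rho_1)-\varsigma(\varphi_0-C_2\rho_1/\eta).
\]
This is negative once $\rho_1$ is small enough in terms of $\eta$. For small $\rho_1$ we also have $u\in\cB$, because $u^*$ stays in a compact subset of $\cB$.

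\textit{Iteration.}
Let $\rho=\rho_1/(1+C_1/(1-\vartheta))$. Induction on \eqref{eq:rec} gives
\[
\eps_j\le\vartheta^j\eps_0+\frac{C_1\bar d}{1-\vartheta}\le\rho_1
\]
for every $j$. The pieces of \eqref{eq:law} join smoothly at the times $t_j$. This proves (i) and (ii).

\textit{Command bound.}
Extend $u$ smoothly to $[-1,0]$ as $(1-\eta\eps_0)u^*$. The function $h=-\varphi(u)$ is positive on $[-1,\infty)$. There is $M$, independent of the solution, that bounds $h$, $|\ddot h|$ and $\|\dot u\|$. For $t\ge0$ and $s=\sqrt{h(t)/M}\le1$,
\[
0\le h(t\pm s)\le h(t)\pm s\dot h(t)+\tfrac12Ms^2 .
\]
Thus $|\nabla\varphi(u)^\top\dot u|=|\dot h|\le\frac32\sqrt{Mh}$, which is Glaeser's inequality. Near $\partial K$ the gradient of $\varphi$ is bounded away from zero, and elsewhere in $K$ so is $-\varphi$. Hence $|\nu^\top\dot u|/\sqrt h$ is uniformly bounded. Since $S_{\rm box}(u)$ is bounded away from zero, $u_c=G(u)^{-1}\dot u$ is uniformly bounded. This proves (iii).

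\textit{Optimality.}
Set $d=0$. Use $\eps_0=\|e(0)\|$ if $e(0)\neq0$, and $u=u^*$ otherwise. This is a causal strategy with rate $\lambda$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\begin{remark}\label{rem:forced}
The features of the realization in (iii) are forced. Take $\ddot y=u\in\R^2$, $\varphi=\|u\|^2-1$, $\cB=\R^2$ and $S_{\rm box}=1$. Suppose that \eqref{eq:apir}, with $\gamma_\perp>0$ and a bounded command, achieves $e\to0$. Since $\dot u$ is bounded, Barbalat's lemma gives $u-u^*\to0$.

For $y_d=(\cos t,\sin t)$, this implies $\|u\|\to1$ and $\frac{d}{dt}\|u\|^2\to-2p_2$, so $p_2=0$. If the tangential gain also vanished on the boundary, we would have $\dot u\to0$, and $u$ could not follow $u^*$.

For $y_d=(\cos t,0)$, the margin $h=-\varphi(u)$ satisfies $h-\sin^2t\to0$ and $|\dot h|\le Ch^{\gamma_\perp}$. Integrate over $[j\pi,j\pi+t]$ and let $j\to\infty$. This gives $\sin^2t\le Ct^{2\gamma_\perp+1}$, so $\gamma_\perp\le1/2$.

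With this exponent, an arbitrary bounded command can drive $u$ to the boundary. Strict admissibility in Theorem~\ref{thm:main} therefore comes from the law \eqref{eq:law}, which also sets the initial value of $u$.
\end{remark}

Curvature entered Lemma~\ref{lem:rigid} through the map $U$, by which the costate determines the input. On a flat face the costate does not determine the input, and a saturated reference remains free to move. The next result shows that this freedom can defeat every causal controller.

\begin{theorem}\label{thm:flat}
Let $\cU\subset\R^m$ be any bounded open convex set whose boundary contains a nontrivial segment. There are a polynomial plant satisfying Assumption~\ref{a:plant}, with $p=2$ and $n=3$, and a family of feasible references satisfying Assumption~\ref{a:ref}, such that:
\begin{enumerate}[label=(\roman*)]
\item one strategy with preview has every rate $\lambda\ge0$;
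\item no causal strategy has any rate $\lambda\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The plant.}
Let $u_0\pm v_2$ be the endpoints of the segment. Choose a nonzero linear functional $\ell_1$ with $\ell_1(u-u_0)\ge0$ on $\overline{\cU}$. Then $\ell_1(v_2)=0$. Pick $v_1$ with $u_0+v_1\in\cU$, and normalize $\ell_1(v_1)=1$. Choose a linear functional $\ell_2$ with $\ell_2(v_1)=0$ and $\ell_2(v_2)=1$, and put $w_i=\ell_i(u-u_0)$.

Every input in $\overline{\cU}$ has $w_1\ge0$. Conversely, every pair with $w_1\ge0$ and $w_1+|w_2|\le1$ is produced by $u_0+w_1v_1+w_2v_2\in\overline{\cU}$. The plant is
\[
y_1'''=-\Lambda y_1y_2+w_1,\qquad y_2'''=w_2,
\]
where $\Lambda>0$ is fixed below.

\textit{The references.}
Fix positive smooth functions $q_\pm$ on $[0,\infty)$ and $q_0$ on $(-\infty,0]$ such that
\[
q_\pm=1\pm t\ \text{ and }\ q_0=1\ \text{ near }0,\qquad
q_\pm=\ee^{-t}\ \text{ for }t\ge1,\qquad q_0=\ee^{t}\ \text{ for }t\le-1 .
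\]
For either sign, define $\hat a$ on $\R$ as $q_0'''/q_0$ for $t\le0$ and as $q_\pm'''/q_\pm$ for $t\ge0$. We claim that $q'''=\hat aq$ has no nonzero nonnegative solution on $\R$.

For $t\ge1$, the equation is $q'''=-q$. Its solutions are multiples of $\ee^{-t}$ plus oscillations of amplitude proportional to $\ee^{t/2}$. A nonnegative solution is therefore a multiple of $q_\pm$ on $[0,\infty)$. In the same way, it is a multiple of $q_0$ on $(-\infty,0]$. Matching $q$ and $q'$ at $0$ gives $q=0$, as claimed. By compactness of the normalized initial data, there is $R\ge1$ such that, for both signs, no nonzero solution is nonnegative on $[-R,R]$.

Put $T=2R+1$. Let $Q_\pm$ be positive smooth functions on $[0,T]$ that equal $q_\pm$ on $[0,R]$ and $\ee^{-T}q_0(t-T)$ on $[R+1,T]$. The two \emph{blocks} $Q_\pm'''/Q_\pm$ vanish near $0$ and $T$. Let $a$ range over all time shifts of all two-sided infinite concatenations of blocks. Put $\Lambda=2\sup|a'''|$ and $y_d=(0,a/\Lambda)$.

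These references satisfy Assumption~\ref{a:ref}. They are generated by $w_1=0$ and $w_2=a'''/\Lambda\in[-\frac12,\frac12]$. Within distance $R$ of a junction of blocks, $a$ is a translate of $\hat a$. Hence no nonzero solution of $q'''=aq$ is nonnegative on an interval of length $2T$. For any solution $q$, the quantity $I=qy_1''-q'y_1'+q''y_1$ satisfies
\begin{equation}\label{eq:I}
I'=q\,(y_1'''+ay_1)=q\,\bigl(w_1-(\Lambda y_2-a)y_1\bigr).
\end{equation}

\textit{With preview.}
On $[0,1]$, set $w_1=0$ and remove the error of the triple integrator $y_2$ by a change of size $O(\|e(0)\|)$ in $w_2$. Afterwards keep $\Lambda y_2=a$, so that $y_1'''+ay_1=w_1$.

The states of this equation reachable from zero over $[1,2T+1]$, with continuous $w_1\ge0$, form a convex cone. If the cone were not $\R^3$, separation and \eqref{eq:I} would give a nonzero solution $q\ge0$ on that interval. So there are six nonnegative inputs that reach the signed coordinate vectors. For nearby references, the convex hull of the six endpoints still contains the ball of radius $1/2$.

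By compactness of the family, every state is therefore reached with an input bounded by a uniform multiple of its norm. We can thus cancel the remaining error with $0\le w_1\le C\|e(0)\|$, which is admissible for small $e(0)$. Then $e=O(\|e(0)\|)$ throughout and $e=0$ after time $2T+1$. This proves (i).

\textit{Without preview.}
Suppose that a causal strategy achieves $\|e(t)\|\le C\|e(0)\|$. Place a junction at time $0$ and fix the blocks before it. Let the only nonzero component of $e(0)$ be $y_1''(0)=\eps>0$.

We choose the later blocks one at a time. By causality, the state at time $jT$ is determined by the blocks already chosen. On the next block, use \eqref{eq:I} with $q(t)=Q_\pm(t-jT)$. At the start of the block, $I=y_1''\mp y_1'$, and we pick the sign for which $I\ge y_1''$. At its end, $I=\ee^{-T}y_1''$. In between, $I'\ge-O(\eps^2)$, because $q>0$ and $w_1\ge0$. Therefore
\[
y_1''((j+1)T)\ge\ee^Ty_1''(jT)-O(\eps^2).
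\]
After $J$ blocks, $C\eps\ge\ee^{JT}\eps-O(\eps^2)$, where the implied constant depends on $J$ but not on $\eps$. Letting $\eps\to0$ gives $C\ge\ee^{JT}$ for every $J$. This contradiction proves (ii).
\end{proof}

Three relative positions of the box and the envelope are distinguished in \cite{source}. Exactly one of them makes preview dispensable in general.

\begin{corollary}\label{cor:dich}
Let $m\ge2$ and let Assumption~\ref{a:phi} hold. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\{\varphi<0\}\subset\cB$.
\item For every plant satisfying Assumption~\ref{a:plant} and every family of feasible references satisfying Assumption~\ref{a:ref}, if some strategy has a positive rate, then some causal strategy has a positive rate.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (a), we may replace $\cB$ by $\R^m$. Feasibility then gives Assumption~\ref{a:feas}, and Theorem~\ref{thm:main} gives (b). If (a) fails, then by convexity some point of $\partial\cB$ satisfies $\varphi<0$. The boundary of $\cU$ then contains a piece of a face of the box, and hence a segment. By Theorem~\ref{thm:flat}, (b) fails.
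\end{proof}

\section{Illustrative Examples}
In this section we evaluate $\lambda^\star$ exactly in three cases.

The first plant is the one simulated in \cite{source},
\[
\ddot y=-y-\sin\dot y+g(y,\dot y)u,\qquad g=[\,1.5+0.3\sin y,\ \ 0.25+0.2\cos\dot y\,],
\]
with $\varphi=\|u\|^2-1.5^2$ and $\cB=(-1.7,2)\times(-1.2,1.8)$. Its largest sustainable set point is the root $\bar y\approx2.58$ of $\bar y=1.5\|g(\bar y,0)\|$. The ideal input $u^*=1.5\,g^\top/\|g\|$ lies in $\cB$ and uses the whole power budget at all times. The characteristic polynomial of $A$ is $s^2+s+c$, where $c=1-0.3u_1^*\cos\bar y\ge0.55$. Its roots are not real, so $q$ changes sign on every sufficiently long interval, whereas \eqref{eq:ext} requires $q\ge0$. Hence $\lambda^\star=+\infty$. This set point can be regulated locally at any exponential rate with $\|u(t)\|<1.5$.

The second plant is $\ddot y=y+u$ with $y\in\R^2$, $\varphi=\|u\|^2-1$ and no box. The references are the shifts of
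\[
y_d(t)=\frac{(\cos\omega t,\ \sin\omega t)}{1+\omega^2},
\]
for which $\|u^*\|\equiv1$. In complex notation, an extremal costate has $q=a(t)\ee^{i\omega t}$ with $a$ real, and $\ddot q=q$. This gives $\omega\dot a=0$ and $\ddot a=(1+\omega^2)a$. For $\omega\ne0$ it forces $a=0$, so $\lambda^\star=+\infty$. For $\omega=0$, the costate with $q=\ee^{-t}u^*$ is extremal and $\|A\|=1$, so $\lambda^\star=-1$. Thus exponential tracking at full power is impossible at rest, but every local rate is attainable under an arbitrarily slow rotation.

The third case admits a global result. Its initial maneuver follows a copy of the reference shrunk toward the origin, much as the lion does in the radial strategy for the lion-and-man game \cite{littlewood}.

\begin{corollary}
Consider $y^{(n)}=gu$, where $g$ is constant and has rank $p$, and let Assumptions \ref{a:phi}--\ref{a:feas} hold. Then $\lambda^\star=+\infty$. Moreover, for every $\lambda>0$ and every initial state, there is a causal controller with smooth input $u(t)\in\cU$ such that $\|e(t)\|\le C\ee^{-\lambda t}$ for all $y_d\in\cY$. The constant $C$ depends on $\lambda$ and on the initial state.
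\end{corollary}

\begin{proof}
Suppose that a costate is extremal on $[0,T]$, with $T\ge1$. By \eqref{eq:volterra}, $q$ is a nonzero polynomial of degree less than $n$. By \eqref{eq:support}, \eqref{eq:ext} and \eqref{eq:qmu}, we have $q^\top y_d^{(n)}\ge(\varphi_0/c_2)\|q\|$. Integrate by parts $n$ times, and use the equivalence of norms on polynomials of degree less than $n$, rescaled to $[0,1]$. This gives
\[
cT\max_{[0,T]}\|q\|\le\int_0^Tq^\top y_d^{(n)}\,dt\le C'\max_{[0,T]}\|q\|,
\]
with $c,C'>0$ independent of $T$ and of the reference. So $\kappa(T)=0$ for large $T$, and $\lambda^\star=+\infty$.

In Theorem~\ref{thm:main}, choose $\eta$ so that $\eta\|x^*\|\le1$ along all references, and take $\rho<1$. Let $P$ be the polynomial of degree less than $n$ whose initial data are $x(0)$. Put $\chi_R(t)=\chi(\tau t/R)$. On $[0,R]$, make the output follow
\[
y=\chi_RP+(1-\eta\rho)(1-\chi_R)y_d .
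\]
By Leibniz's rule and a fixed right inverse of $g$, this output is generated by a causal smooth input
\[
u=(1-\eta\rho)(1-\chi_R)u^*+O(1/R).
\]
The first term lies in $(1-\eta\rho)\overline{\cU}$, which is a compact subset of $\cU$. Hence $u\in\cU$ for large $R$. At time $R$ we have $\|e\|=\eta\rho\|x^*\|\le\rho$, and $u$ agrees with $(1-\eta\rho)u^*$ to all orders. The controller of Theorem~\ref{thm:main}, with $\eps_0=\rho$, then takes over smoothly.
\end{proof}

\section{Conclusions}
For analytic strict-feedback plants with an analytic, strongly convex joint capacity, smooth bounded references and slack individual bounds, we determined when local exponential tracking is possible without any reserve. The supremum of the attainable rates is the extremal rate $\lambda^\star$, and preview does not improve it. The reason is that a reference either lets the anisotropic channel remove the linearized error in a short time, or is analytic and can be predicted. A flat face in the input set can break this alternative completely.

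Some questions remain. The integer $k$ and the finite set of plans come from a compactness argument, which gives no bound on their size. The results do not decide whether a finite rate $\lambda^\star$ is itself attained. They also do not cover references of finite smoothness, such as those generated by bang-bang inputs.

\end{document}
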